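\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[left=2cm,right=2cm]{geometry}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Linear Convergence for the Decentralized Primal-Dual Method with Quasi-Newton Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
This paper gives a short proof of the linear convergence theorem of Wang, Wu and Zhang for their decentralized primal-dual quasi-Newton methods DPDM and GDPDM. We express the potential function, before and after an iteration, through one strongly convex function, and then complete a square. The dual function is never differentiated, no coupled recursions are needed, and one argument covers any number of primal steps. For the same potential function, we obtain a wider range of dual stepsizes and a smaller contraction factor. Two hypotheses of the original theorem are taken in the form used in its proof. A two-node example shows that the theorem is false if either is taken as printed.

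\section{INTRODUCTION}
We study a connected undirected network of $n\ge2$ nodes that cooperate to compute
\begin{equation}\label{problem}
\m{z}^*=\arg\min_{\m{z}\in R^p}\sum_{i=1}^n f_i(\m{z}).
\end{equation}
The smooth and strongly convex function $f_i$ is private to node $i$, and information travels only along edges. Problems of this form arise in machine learning, control and power systems.

Many methods for \eqref{problem} alternate primal descent and dual ascent on an augmented Lagrangian. EXTRA \cite{extra} can be read in this way, and ESOM \cite{esom} and Newton Tracking \cite{nt} bring curvature into the primal step. The method DPDM of Wang, Wu and Zhang \cite{wwz} uses quasi-Newton matrices in both steps, and its extension GDPDM takes $S$ primal steps per iteration. Their main result \cite[Theorem 3.7]{wwz} says that a weighted sum of a dual gap and a primal gap contracts at every iteration.

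For first-order updates with fixed scalar stepsizes, linear convergence can be proved with a fixed weighted distance to a saddle point \cite{as,mw}. Those arguments do not cover scaling matrices that change at every step, for which function values are better suited. Hong and Luo \cite{hl} analyzed ADMM through the sum of a primal and a dual gap. Yang, Kiyavash and He \cite{ykh} used a weighted sum of such gaps for alternating gradient descent ascent under Polyak--{\L}ojasiewicz (PL) conditions. Niu and Wei \cite{fed,dish,grand} developed this approach for variable scaling matrices, and theirs is the analysis closest to \cite{wwz}.

The proofs in \cite{ykh,fed,dish,wwz} share one plan. They establish Lipschitz smoothness and a PL inequality for the dual function, derive a recursion for each gap, and then combine the two recursions. In \cite{wwz} this takes six lemmas and a separate argument for $S=1$. Our aim is to reach the theorem directly. The potential function is that of \cite{wwz}, and our contributions are the following.
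\begin{itemize}
\item[1.] We observe that the two gaps are values of the same function $h$, and that the next potential is given exactly by three values of $h$ and one inner product. Three elementary estimates and one completion of a square then prove the theorem for all $S$.
\item[2.] The proof gives better constants. It removes a condition number factor from the general dual stepsize bound and from the error bound for the iterates.
\item[3.] The printed theorem differs from what its proof uses in two places: the condition on the relaxation parameter, and the dual stepsize bound for $S=1$. We prove the theorem with the hypotheses used in that proof, and give counterexamples to both printed versions.
\end{itemize}

Section~2 recalls the problem and the algorithm. Section~3 contains the proof, Section~4 the counterexamples, and Section~5 the conclusions. All statement numbers from \cite{wwz}, and all comments on it, refer to the arXiv version.

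\subsection{Notation}
Vectors and matrices are set in boldface, and $\otimes$ is the Kronecker product. For symmetric matrices, $\m{M}_1\preceq\m{M}_2$ means that $\m{M}_2-\m{M}_1$ is positive semidefinite. For $\m{M}\succeq\m{0}$ we write $\langle\m{a},\m{b}\rangle_{\m{M}}=\m{a}\tr\m{M}\m{b}$ and $\|\m{a}\|_{\m{M}}^2=\langle\m{a},\m{a}\rangle_{\m{M}}$. The null space and range of $\m{M}$ are $\operatorname{Null}(\m{M})$ and $\operatorname{Range}(\m{M})$.

\section{PROBLEM FORMULATION AND ALGORITHM}
\subsection{Problem Formulation}
Let $\tilde{\m{W}}\in R^{n\times n}$ be symmetric and doubly stochastic, with $\tilde W_{ij}>0$ exactly when $i=j$ or $(i,j)$ is an edge. Put
\[
\m{x}=[\m{x}_1;\ldots;\m{x}_n],\qquad f(\m{x})=\sum_{i=1}^nf_i(\m{x}_i),\qquad \m{Z}=(\m{I}_n-\tilde{\m{W}})\otimes\m{I}_p .
\]
Then $\m{Z}\succeq\m{0}$, and $\operatorname{Null}(\m{Z})$ consists of the vectors with $\m{x}_1=\cdots=\m{x}_n$. Thus $\m{x}^*=[\m{z}^*;\ldots;\m{z}^*]$ minimizes $f$ on $\operatorname{Null}(\m{Z})$. Let $\rho$ be the largest eigenvalue of $\m{Z}$ and $\sigma$ its smallest positive eigenvalue.

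\begin{assum}\label{as1}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz continuous.
\end{assum}
\begin{assum}\label{as2}
Each $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assum}

For a penalty parameter $\alpha>0$, the augmented Lagrangian and the dual function are
\[
L_\alpha(\m{x},\m{v})=f(\m{x})+\m{v}\tr\m{x}+\frac{\alpha}{2}\|\m{x}\|_{\m{Z}}^2,\qquad g(\m{v})=\min_{\m{x}}L_\alpha(\m{x},\m{v}).
\]
The function $L_\alpha(\cdot,\m{v})$ is $\mu$-strongly convex, and its gradient is Lipschitz with constant $\C{L}=L+\alpha\rho$. Moreover,
\begin{equation}\label{feas}
L_\alpha(\m{u},\m{v})=f(\m{u})\qquad\text{for }\m{u}\in\operatorname{Null}(\m{Z}),\ \m{v}\in\operatorname{Range}(\m{Z}).
\end{equation}
Hence $g\le f(\m{x}^*)$ on $\operatorname{Range}(\m{Z})$. Equality holds at $\m{v}^*=-\nabla f(\m{x}^*)\in\operatorname{Range}(\m{Z})$, because $\nabla_{\m{x}}L_\alpha(\m{x}^*,\m{v}^*)=\m{0}$. So the optimal dual value is $f(\m{x}^*)$.

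\subsection{The Algorithm}
GDPDM \cite[Algorithm 2]{wwz} starts from any $\m{x}^0$ and from $\m{v}^0=\m{0}$, with stepsizes $\beta,\gamma>0$ and an integer $S\ge1$. DPDM is the case $S=1$.

\paragraph{Primal update}
Set $\m{x}^{t,0}=\m{x}^t$, compute
\begin{equation}\label{primal}
\m{x}^{t,s+1}=\m{x}^{t,s}-\beta\tilde{\m{B}}^{t,s}\nabla_{\m{x}}L_\alpha(\m{x}^{t,s},\m{v}^t),\qquad s=0,\ldots,S-1,
\end{equation}
and set $\m{x}^{t+1}=\m{x}^{t,S}$. The scaling matrix is the symmetric matrix
\[
\tilde{\m{B}}^{t,s}=\m{H}^{t,s}-\theta\alpha\m{H}^{t,s}\m{Z}\m{H}^{t,s}.
\]
Here $\theta\in[0,1)$ is a relaxation parameter, and $\m{H}^{t,s}$ is block diagonal. Its $i$-th block is the inverse BFGS matrix of $f_i$, which starts at $\m{I}_p$ and is updated after every primal step.

\paragraph{Dual update}
Set
\begin{equation}\label{dual}
\m{v}^{t+1}=\m{v}^t+\m{M}^t\m{x}^{t+1},\qquad \m{M}^t=\gamma\big(\alpha\m{Z}+\m{Z}\tilde{\m{P}}^t\tilde{\m{D}}\m{Z}\big),
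\end{equation}
where $\tilde{\m{P}}^t\tilde{\m{D}}$ is diagonal with blocks $\tilde p_i^t(1-\tilde W_{ii})^{-1}\m{I}_p$. The $\tilde p_i^t$ are Barzilai--Borwein scalars, kept in $(0,1/\underline{\omega}]$ by a safeguard $\underline{\omega}>0$. As is implicit in \cite{wwz}, the initial values $\tilde p_i^0$ also lie in this interval. Clearly $\m{v}^t\in\operatorname{Range}(\m{Z})$ and $\m{M}^t\m{x}^*=\m{0}$ for all $t$. Since $\m{Z}^2\preceq\rho\m{Z}$,
\begin{equation}\label{Mbound}
\gamma\alpha\m{Z}\preceq\m{M}^t\preceq\gamma\bar\alpha\m{Z},\qquad\text{where }\ \bar\alpha=\alpha+\frac{\rho}{\underline{\omega}(1-\max_i\tilde W_{ii})}.
\end{equation}

\section{CONVERGENCE ANALYSIS}
We assume the following bounds on the primal scaling matrices. They are displayed directly after Assumption~3 of \cite{wwz}, and the convergence proof there uses that assumption only through them (see Remark~\ref{rem:hyp}).

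\begin{assum}\label{as3}
There are constants $0<\psi\le\Psi$ with $\psi\m{I}\preceq\tilde{\m{B}}^{t,s}\preceq\Psi\m{I}$ for all $t$ and $s$.
\end{assum}

As in \cite{wwz}, let $L_g=\rho/\mu$, $\mu_g=\sigma/\C{L}$ and $\kappa_l=\C{L}/\mu>1$. We abbreviate
\[
\tau=\gamma\bar\alpha L_g,\qquad \eta=\gamma\alpha\mu_g,\qquad \delta=(1-\beta\psi\mu)^S .
\]
The potential function is seven times the dual gap plus the primal gap:
\[
\Delta^t=7\big[f(\m{x}^*)-g(\m{v}^t)\big]+\big[L_\alpha(\m{x}^t,\m{v}^t)-g(\m{v}^t)\big].
\]
In \cite{wwz} the same quantity is written with a multiplier $\bm{\lambda}^t$ satisfying $\m{v}^t=\m{Z}^{1/2}\bm{\lambda}^t$. By \eqref{feas},
\begin{equation}\label{pot}
\Delta^t=7L_\alpha(\m{x}^*,\m{v}^t)+L_\alpha(\m{x}^t,\m{v}^t)-8\min_{\m{u}}L_\alpha(\m{u},\m{v}^t).
\end{equation}

Fix $t$, and write
\[
\m{M}=\m{M}^t,\qquad h(\m{u})=L_\alpha(\m{u},\m{v}^t)-g(\m{v}^t),\qquad \m{y}=\arg\min h .
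\]
Then $h\ge0$, $h(\m{y})=0$ and $\Delta^t=7h(\m{x}^*)+h(\m{x}^t)$. The only convex analysis we need is contained in the textbook inequalities for smooth strongly convex functions \cite[Section 2.1]{nes}: for all $\m{u}$ and $\m{d}$,
\begin{gather}
h(\m{u}+\m{d})\le h(\m{u})+\nabla h(\m{u})\tr\m{d}+\frac{\C{L}}{2}\|\m{d}\|^2,\label{smooth}\\
\frac{\mu}{2}\|\m{u}-\m{y}\|^2\le h(\m{u})\le\frac{1}{2\mu}\|\nabla h(\m{u})\|^2.\label{strong}
\end{gather}

\begin{lemma}\label{lem}
Let Assumptions \ref{as1}--\ref{as3} hold and let $\beta\le1/(\Psi\C{L})$. Then
\[
\text{\rm(a)}\ \ \|\m{u}-\m{y}\|_{\m{M}}^2\le2\tau h(\m{u})\ \text{ for all }\m{u},\qquad
\text{\rm(b)}\ \ \|\m{y}\|_{\m{M}}^2\ge2\eta h(\m{x}^*),\qquad
\text{\rm(c)}\ \ h(\m{x}^{t+1})\le\delta h(\m{x}^t).
\]
\end{lemma}
\begin{proof}
(a) By \eqref{Mbound}, $\m{M}\preceq\gamma\bar\alpha\rho\m{I}=\tau\mu\m{I}$. Now apply \eqref{strong}.

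(b) Let $\hat{\m{y}}$ be the orthogonal projection of $\m{y}$ onto $\operatorname{Null}(\m{Z})$. By \eqref{feas}, $\m{x}^*$ minimizes $h$ on this subspace. So \eqref{Mbound}, and \eqref{smooth} at $\m{u}=\m{y}$, give
\[
\|\m{y}\|_{\m{M}}^2\ge\gamma\alpha\sigma\|\hat{\m{y}}-\m{y}\|^2\ge2\eta h(\hat{\m{y}})\ge2\eta h(\m{x}^*).
\]

(c) Let $\m{K}=\beta\tilde{\m{B}}^{t,s}$, so that $\C{L}\m{K}^2\preceq\m{K}$ and $\m{K}\succeq\beta\psi\m{I}$. By \eqref{smooth} and \eqref{strong}, each of the $S$ steps \eqref{primal} satisfies
\[
h(\m{x}^{t,s+1})\le h(\m{x}^{t,s})-\tfrac12\|\nabla h(\m{x}^{t,s})\|_{\m{K}}^2\le(1-\beta\psi\mu)h(\m{x}^{t,s}).\qedhere
\]
\end{proof}

We can now prove the main result. Parts (1) and (2) give the two assertions of \cite[Theorem 3.7]{wwz}.

\begin{theorem}\label{thm}
Let Assumptions \ref{as1}--\ref{as3} hold, and let $\beta\le1/(\Psi\C{L})$ and $\gamma\le3/(4\bar\alpha L_g)$. Then for all $t\ge0$,
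\begin{equation}\label{main}
\Delta^{t+1}\le\kappa_0\Delta^t,\qquad\text{where }\ \kappa_0=\max\Big\{1-\frac87\eta,\ (1+8\tau)\delta\Big\}.
\end{equation}
In particular, \eqref{main} holds in the following two cases.
\begin{itemize}
\item[(1)] If
\[
\gamma<\min\left\{\frac{1}{6\bar\alpha L_g},\ \Big(\frac1\delta-1\Big)\frac{\mu^2}{11\bar\alpha\C{L}\rho}\right\},
\]
then $\kappa_0\in(0,1)$ and
\[
\kappa_0\le\kappa:=\max\left\{1-\frac27(1-6L_g\gamma\bar\alpha)\mu_g\gamma\alpha,\ \Big(1+\frac{(12L_g\gamma\bar\alpha+10)\C{L}\rho\gamma\bar\alpha}{\mu^2}\Big)\delta\right\}.
\]
\item[(2)] If $S=1$ and $\gamma\le4\beta\psi\mu^2/(99\bar\alpha\rho)$, then $\kappa_0\le1-q$, where
\[
q=\min\Big\{\frac{\gamma\alpha\mu_g}{7},\ \frac{\beta\psi\mu}{2}\Big\}\in(0,1).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Write $\m{x}=\m{x}^{t+1}$, and let $\m{w}$ minimize $L_\alpha(\cdot,\m{v}^{t+1})$. By \eqref{dual},
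\[
L_\alpha(\m{u},\m{v}^{t+1})=g(\m{v}^t)+h(\m{u})+\langle\m{x},\m{u}\rangle_{\m{M}}\qquad\text{for all }\m{u}.
\]
Insert this into \eqref{pot} at time $t+1$. The constant $g(\m{v}^t)$ cancels and $\m{M}\m{x}^*=\m{0}$, so
\begin{equation}\label{exact}
\Delta^{t+1}=7h(\m{x}^*)+h(\m{x})-8h(\m{w})+\langle\m{x},\m{x}-8\m{w}\rangle_{\m{M}}.
\end{equation}
Completing the square in the last term gives the identity
\begin{equation}\label{square}
\langle\m{x},\m{x}-8\m{w}\rangle_{\m{M}}
=4\|\m{x}-\m{y}\|_{\m{M}}^2+\tfrac{16}{3}\|\m{w}-\m{y}\|_{\m{M}}^2-4\|\m{y}\|_{\m{M}}^2-\tfrac13\|3\m{x}+4(\m{w}-\m{y})\|_{\m{M}}^2 .
\end{equation}
Apply Lemma~\ref{lem}(a) to the first two terms on the right and Lemma~\ref{lem}(b) to the third, and discard the fourth. Then \eqref{exact} becomes
\[
\Delta^{t+1}\le(7-8\eta)h(\m{x}^*)+(1+8\tau)h(\m{x})-8\big(1-\tfrac43\tau\big)h(\m{w}).
\]
Since $\tau\le3/4$, the last term can be dropped. Lemma~\ref{lem}(c) and $\Delta^t=7h(\m{x}^*)+h(\m{x}^t)$ now give \eqref{main}.

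It remains to compare constants. Note that $0<\beta\psi\mu\le1/\kappa_l<1$, so $\delta\in(0,1)$. The condition in (1) says that $\tau<1/6$ and $(1+11\kappa_l\tau)\delta<1$, whence $\kappa_0\in(0,1)$. The two entries of $\kappa$ are $1-\frac27(1-6\tau)\eta$ and $(1+(12\tau+10)\kappa_l\tau)\delta$, and each is at least the corresponding entry of $\kappa_0$. The condition in (2) gives $8\tau\le\frac{32}{99}\beta\psi\mu\le\beta\psi\mu/2$. Hence $\tau\le3/4$ and $(1+8\tau)(1-\beta\psi\mu)\le1-\beta\psi\mu/2$, so that $\kappa_0\le1-q$.
\end{proof}

The same function $h$ controls the distance to the solution.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm},
\[
\|\m{x}^t-\m{x}^*\|^2\le\frac{16\Delta^0}{7\mu}\,\kappa_0^t\qquad\text{for all }t\ge0 .
\]
\end{corollary}
\begin{proof}
By Young's inequality and \eqref{strong},
\[
\|\m{x}^t-\m{x}^*\|^2\le\frac87\|\m{x}^t-\m{y}\|^2+8\|\m{x}^*-\m{y}\|^2\le\frac{16}{7\mu}\big(h(\m{x}^t)+7h(\m{x}^*)\big)=\frac{16}{7\mu}\Delta^t .
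\]
Now iterate \eqref{main}.
\end{proof}

This sharpens \cite[Corollary 3.8]{wwz}, whose constant is $4\Delta^0/(\mu\min\{7/\kappa_l,1\})$.

\begin{remark}[The hypotheses]\label{rem:hyp}
Theorem~\ref{thm} departs from the printed hypotheses of \cite{wwz} in two places.
\begin{itemize}
\item Assumption~3 of \cite{wwz} asks for bounds $\psi_0\m{I}\preceq\m{H}^{t,s}\preceq\bar\psi\m{I}$ with $\psi_0>0$, and for $\theta<\min\{1,\psi_0/(\alpha\rho)\}$. Our Assumption~\ref{as3} is then asserted as a consequence, with $\psi=\psi_0$ and $\Psi=\bar\psi\psi_0/(\psi_0-\theta\alpha\rho)$. This is correct for $\theta=0$. For $\theta>0$ it can fail, and the method can diverge (Section~\ref{ex1}). A valid condition follows from $\m{0}\preceq\m{H}^{t,s}\m{Z}\m{H}^{t,s}\preceq\rho\bar\psi\m{H}^{t,s}$: if
\begin{equation}\label{theta}
\theta\alpha\rho\bar\psi<1,
\end{equation}
then Assumption~\ref{as3} holds with $\psi=(1-\theta\alpha\rho\bar\psi)\psi_0$ and any $\Psi\ge\bar\psi$.
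\item For $S=1$, the statement in \cite{wwz} has the bound $\gamma\le4\mu^2/(99\bar\alpha\C{L}\rho)$, while its proof uses $\gamma\le4\beta\psi\mu^2/(99\bar\alpha\rho)$. Part (2) uses the latter, and the former does not suffice (Section~\ref{ex2}). The further conditions $\beta\le1/(2\Psi\C{L})$ and $\gamma\le1/(12\bar\alpha L_g)$ imposed there need not be assumed.
\end{itemize}
\end{remark}

\begin{remark}[Iteration complexity]
Let $\kappa_g=\rho/\sigma$. Take $\beta=1/(\Psi\C{L})$, and choose $\gamma$ so that $\tau=(1-\delta)/16$. Then $(1+8\tau)\delta\le1-8\tau$ and $\eta=\alpha\tau/(\bar\alpha\kappa_l\kappa_g)\le\tau$, so $\kappa_0=1-8\eta/7$. Since $\delta\le1/(1+S\beta\psi\mu)$, we have $\Delta^t\le\epsilon\Delta^0$ after
\[
\C{O}\left(\frac{\bar\alpha}{\alpha}\,\kappa_l\kappa_g\Big(1+\frac{\Psi\kappa_l}{\psi S}\Big)\log\frac1\epsilon\right)
\]
iterations. For fixed ratios $\bar\alpha/\alpha$ and $\Psi/\psi$, this contains both orders stated in \cite{wwz}: $\kappa_l^2\kappa_g\log(1/\epsilon)$ for $S=1$, and $\kappa_l\kappa_g\log(1/\epsilon)$ for large $S$. It also shows that $S\ge\kappa_l$ is large enough.
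\end{remark}

\begin{remark}[Relation to earlier proofs]
Lemma~\ref{lem}(c) is Polyak's descent argument \cite{pol,kns}. The inequality in Lemma~\ref{lem}(b) is the known dual PL inequality (\cite[Lemma 6]{dish}, \cite[Lemma 3.1]{wwz}) written in primal terms, where one projection proves it. Completing a square between the constraint residuals at the iterate and at an exact minimizer is a device from \cite{hl}.

The saving comes from \eqref{exact}. This identity replaces both gap recursions, and its term $-8h(\m{w})$ absorbs the motion of the minimizer. That is a primal form of the classical duality between strong convexity and smoothness. It lets Lemma~\ref{lem}(a) serve twice, so no lemma on the derivatives of $g$ is required. We also bound $\|\m{x}-\m{y}\|^2$ by $h(\m{x})$ directly. The proof in \cite{wwz} passes through $\|\nabla h(\m{x})\|^2$, which costs the factor $\kappa_l$ in part (1). Table~\ref{tab} summarizes the comparison.
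\end{remark}

\begin{table}[ht]
\centering\small
\caption{Linear convergence proofs based on a weighted sum of gaps}\label{tab}
\begin{tabular}{l|c|c|c|c}
\hline
 & Variable scaling & Primal steps & Smoothness lemma & Coupled\\
 & matrices & per iteration & for the dual function & recursions\\
\hline
Yang, Kiyavash, He \cite{ykh} & No & $1$ & Needed & Needed\\
Niu, Wei \cite{fed,dish} & Yes & $1$ & Needed & Needed\\
Wang, Wu, Zhang \cite{wwz} & Yes & $S$ (two cases) & Needed & Needed\\
This paper & Yes & $S$ (one case) & Not needed & Not needed\\
\hline
\end{tabular}
\end{table}

\section{COUNTEREXAMPLES}
This section justifies the two changes in Remark~\ref{rem:hyp}; it plays no part in the proof above. Take $n=2$, $p=1$, $\alpha=1$ and
\[
f_1(z)=f_2(z)=\frac{z^2}{8},\qquad \tilde{\m{W}}=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \m{x}^0=\m{e}:=[1;-1].
\]
Then $\mu=L=1/4$, $\rho=\sigma=1$, $\C{L}=5/4$ and $\m{x}^*=\m{0}$. The matrix $\m{Z}$ is the orthogonal projection onto the span of $\m{e}$, so $\m{M}^t\m{e}=m_t\m{e}$ with $m_t\ge\gamma$. For real $a$ and $b$,
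\[
L_\alpha(a\m{e},b\m{e})=\tfrac54a^2+2ab,\qquad \nabla_{\m{x}}L_\alpha(a\m{e},b\m{e})=\big(\tfrac54a+b\big)\m{e}.
\]
In one dimension the BFGS update is determined by the secant equation. Hence $\m{H}^{t,s}=\m{I}$ at the very first primal step, and $\m{H}^{t,s}=4\m{I}$ afterwards. The printed Assumption~3 of \cite{wwz} therefore holds with $\psi_0=1$, $\bar\psi=4$ and any $\theta\in[0,1)$. All primal and dual iterates have the form $a\m{e}$ and $b\m{e}$, starting from $(a,b)=(1,0)$.

\subsection{The Relaxation Parameter}\label{ex1}
Let $1/4<\theta<1$ and $c=16\theta-4>0$. Take any $S\ge1$, any $\gamma>0$, and any $\beta$ allowed in \cite{wwz}, that is, $0<\beta\le(1-\theta)/5$. The first primal step gives $a=1-\frac54\beta(1-\theta)>0$. From then on $\tilde{\m{B}}^{t,s}\m{e}=-c\,\m{e}$, so the primal and dual steps are
\[
a\leftarrow a+\beta c\big(\tfrac54a+b\big),\qquad b\leftarrow b+m_ta .
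\]
They preserve $a>0$ and $b\ge0$, and each of these primal steps multiplies $a$ by at least $1+\frac54\beta c$. Thus $\|\m{x}^t\|\to\infty$. Since $\theta\alpha\rho\bar\psi=4\theta$ here, the constant $1$ in \eqref{theta} cannot be increased.

\subsection{The Dual Stepsize for $S=1$}\label{ex2}
Let $\theta=0$ and $S=1$, so that Assumption~\ref{as3} holds with $\psi=1$ and $\Psi=4$. Fix any $\gamma>0$. We have $\Delta^0=5/4$, $\m{x}^1=(1-\frac54\beta)\m{e}$ and $\m{v}^1=m_0\m{x}^1$. Since $g(\m{v}^1)\le f(\m{x}^*)=0$,
\[
\Delta^1\ge L_\alpha(\m{x}^1,\m{v}^1)\ge\big(\tfrac54+2\gamma\big)\big(1-\tfrac54\beta\big)^2 .
\]
This exceeds $\Delta^0$ for all sufficiently small $\beta>0$. So no positive bound on $\gamma$ that is independent of $\beta$, including the printed one, ensures contraction of $\Delta^t$ for all admissible $\beta$.

\section{CONCLUSIONS}
Linear convergence of DPDM and GDPDM follows from the identity \eqref{exact}, the square \eqref{square}, and three elementary estimates for one strongly convex function. Under the hypotheses used in the original proof, this recovers both assertions of the theorem of Wang, Wu and Zhang and its corollary, with better constants. The quasi-Newton formulas enter only through Assumption~\ref{as3} and \eqref{Mbound}, so the proof applies unchanged to any symmetric scaling matrices that obey these bounds.

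\end{document}
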